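# Worst-Case Data Savings in Estimating the Algebraic Riccati Equation for the Discrete-Time Inverse Linear Quadratic Regulator Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much data a linear prior on the objective function is guaranteed to save when the algebraic Riccati equation (ARE) of an unknown system is estimated. The system has $n$ states and $m$ inputs, and the data are noise-free transitions from freely chosen states. Sugiura et al. proved that $n+m$ transitions suffice, and their count of equations suggests $n+1+\lceil m/n\rceil$ for diagonal weights. We construct controllable systems whose diagonal weights are unique up to scale but cannot be determined from fewer than $n+m$ transitions. A prior with at most $m+\lceil n/2\rceil$ parameters can also save nothing. In contrast, suppose that the prior has $d$ parameters, where $m<d\le(1/2-\varepsilon)n$ and $\varepsilon>0$ is fixed. Then $n+1$ random transitions suffice for every controllable system if $m\le\sqrt{2(n-d)}-O(1/\varepsilon)$, and this fails if $m\ge\sqrt{2(n-d)}+1$. For larger $m=o(n)$ and cyclic closed-loop matrices, the worst-case saving is $(1+o(1))\sqrt{2(n-d)}$. In the worst case, any saving requires observing the controller fewer than $n$ times.

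## I. INTRODUCTION

Inverse optimal control recovers an objective function from the behavior that it produces. In studies of human motion, for example, the objective is written as a weighted sum of a few known terms, and the weights are fitted to recordings [1]. It is natural to ask how much data this prior information saves.

Kalman [2] introduced the inverse linear quadratic regulator (LQR) problem. When the model is known, the weights can be computed from a linear matrix inequality built on the algebraic Riccati equation (ARE) [3]. For unknown models, Qu et al. [4] treated a finite horizon under a rank condition that makes the data represent all system trajectories. Nguyen and Dao [5] gave convex formulations that use regression estimates. For the forward problem, van Waarde et al. [6] showed that, apart from a degenerate case, data determine the optimal gain only if they identify the system.

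The closest work is that of Sugiura et al. [7], who estimate the ARE by a linear equation formed directly from observed transitions. They proved that the estimate is exact when the data identify the system, which takes $n+m$ transitions. They also observed that prior information may reduce this number. To maximize the number of equations, they take $n$ transitions from the controller. For diagonal weights, counting then gives $n+1+\lceil m/n\rceil$ transitions in total, which they confirmed on a random system.

We ask what saving can be guaranteed for every system and every prior with $d$ parameters. To our knowledge, no such guarantee below $n+m$ has been published. We obtain three results for noise-free transitions from freely chosen states.

1. No saving can be guaranteed for diagonal weights, or for general priors with $d\ge m+\lceil n/2\rceil$.
2. For $m<d\le(1/2-\varepsilon)n$, the equation of [7] is exact with $n+1$ random transitions for every controllable system, provided that $m\le\sqrt{2(n-d)}-O(1/\varepsilon)$. This range of $m$ is optimal up to the additive term. For larger $m=o(n)$ and cyclic closed-loop matrices, the optimal guaranteed saving is asymptotic to $\sqrt{2(n-d)}$.
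3. For $d>m$, taking $n$ transitions from the controller guarantees no saving. The experiments in the second result leave the gain unidentified whenever they save data.

Our lower bounds concern the information in the data and are not tied to an estimator. Our upper bound uses the classical Popov function [8] and a dimension count of the kind used in matrix recovery [9], [10]. A direct count yields only about $n/2$ usable equations. The main step is to show that nearly $n$ are effective against Popov functions of high rank, for which we use the singular-locus argument associated with Birch [11].

Section II states the problem. Section III gives the upper bound, with one lemma proved in the supplementary material. Section IV constructs the examples and compares the bounds. Section V contains the conclusions.

## II. PROBLEM FORMULATION

Consider the system and controller

$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)=-Kx(t),$$

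where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We write $\Sigma=(A,B,K)$ and $A_K=A-BK$.

A *prior* is a known linear space $\mathcal L$ of pairs $(Q,R)$ of symmetric matrices. We call $\Sigma$ *admissible* if $(A,B)$ is controllable and $K$ minimizes $\sum_{t\ge0}(x^\top Q_0x+u^\top R_0u)$ for some positive definite pair $(Q_0,R_0)\in\mathcal L$. Equivalently, $(A,B)$ is controllable and the ARE

$$\begin{aligned}A^\top PA-P+Q-K^\top(R+B^\top PB)K&=0,\\ B^\top PA-(R+B^\top PB)K&=0\end{aligned}\tag{1}$$

has a positive definite solution $(P_0,Q_0,R_0)$ with $(Q_0,R_0)\in\mathcal L$. In this case, $A_K$ is Schur stable. Let $\mathcal S(\Sigma)$ be the space of all solutions of (1) with $P$ symmetric and $(Q,R)\in\mathcal L$.

The data are $N$ transitions $(x_i,u_i,y_i)$ with $y_i=Ax_i+Bu_i$. As in [7], they need not be sequential. The first $N'$ are *controller transitions*, known to satisfy $u_i=-Kx_i$. The others are *probes*. The estimate of [7] is

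$$y_i^\top Py_j+x_i^\top(Q-P)x_j+u_i^\top Ru_j=0\qquad(i\le N',\ j\le N).\tag{2}$$

Let $\hat{\mathcal S}$ be its solution space under the same prior. By [7, Theorems 1 and 2], $\hat{\mathcal S}\supseteq\mathcal S(\Sigma)$. Equality holds if the pairs $(x_i,u_i)$ span $\mathbb R^{n+m}$ and $x_1,\dots,x_{N'}$ span $\mathbb R^n$.

In the spirit of [6], we call the data *sufficient* if $\mathcal S(\Sigma')\subseteq\mathcal S(\Sigma)$ for every admissible $\Sigma'$ consistent with them. Data with $\hat{\mathcal S}=\mathcal S(\Sigma)$ are sufficient. Data that are not sufficient do not determine the solution space, however they are processed. Let $N^*(\Sigma,\mathcal L)\le n+m$ be the least size of a sufficient data set.

**Problem 1 (worst-case data problem).** *Determine $W(n,m,d)$, the maximum of $N^*(\Sigma,\mathcal L)$ over all priors of dimension at most $d$ and all admissible systems.*

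We write $W_c(n,m,d)$ for the same maximum over systems with *cyclic* $A_K$, meaning that every eigenvalue has geometric multiplicity one.

## III. ESTIMATION WITH FEWER THAN $n+m$ TRANSITIONS

The following theorem saves $k-1$ transitions by keeping $m$ probes and dropping controller transitions.

**Theorem 1.** *Let $\Sigma$ be admissible for a prior of dimension at most $d$. Let $1\le k\le m$, and suppose that no eigenvalue of $A_K$ has geometric multiplicity greater than $k$. Suppose also that*

$$2d+k(k+1)\le n+3\tag{3}$$

*or*

$$2d<n\quad\text{and}\quad d+\frac{k(k+1)}2+\frac{8nk}{n-2d}\le n+1.\tag{4}$$

*Then $\hat{\mathcal S}=\mathcal S(\Sigma)$ for almost every choice of $n+1-k$ controller transitions and $m$ probes.*

"Almost every" refers to the states $x_i$ and the probe inputs, so these can be drawn from a Gaussian distribution. For $k=m$, the multiplicity assumption follows from controllability, and $n+1$ transitions are used.

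We first express the ARE through quadratic forms on $\mathbb R^{n+m}$. Put

$$v=u+Kx,\qquad y=Ax+Bu=A_Kx+Bv,$$

and use $(x,v)$ as coordinates. Define

$$T_P=y^\top Py-x^\top Px,\qquad h_{P,Q,R}=T_P+x^\top Qx+u^\top Ru.$$

Let $\mathcal T$ be the space of forms $T_P$, and let $\mathcal V$ be the space of forms $v^\top Sv$, where $P$ and $S$ are symmetric. We use the same symbol for a quadratic form and its symmetric bilinear form.

The map $P\mapsto A_K^\top PA_K-P$ is bijective. Hence every quadratic form has a unique expression

$$H=T_P+v^\top Sv+2v^\top Gx,\tag{5}$$

and we write $\pi(H)=G$. For a pair $(Q,R)$, define $P_c$ and $G(Q,R)$ by

$$P_c=A_K^\top P_cA_K+Q+K^\top RK,\qquad G(Q,R)=B^\top P_cA_K-RK.\tag{6}$$

Finally, put $\mathcal G=G(\mathcal L)$ and $\mathcal H=\pi^{-1}(\mathcal G)$.

**Lemma 1.** *Equation (1) holds if and only if $h_{P,Q,R}\in\mathcal V$. The space $\mathcal H$ consists of the forms $h_{P,Q,R}-v^\top Sv$ with $(Q,R)\in\mathcal L$. Moreover,*

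$$\dim\mathcal G=\dim\mathcal L-\dim\mathcal S(\Sigma)\le\dim\mathcal L-1.$$

*Proof.* If $E_1$ and $E_2$ are the left-hand sides of (1), then

$$h_{P,Q,R}-v^\top(R+B^\top PB)v=x^\top E_1x+2u^\top E_2x.$$

Also, $h_{P,Q,R}=v^\top Sv$ forces $S=R+B^\top PB$, as seen by setting $x=0$. This proves the first claim. Substituting $u=v-Kx$ gives

$$h_{P,Q,R}=T_{P-P_c}+v^\top(R+B^\top P_cB)v+2v^\top G(Q,R)x.$$

This proves the second claim. It also shows that (1) is equivalent to $P=P_c$ and $G(Q,R)=0$, which gives the third. ∎

We say that a subspace $\mathcal D$ *detects* $\mathcal H$ if no nonzero form in $\mathcal H$ vanishes on $\mathcal D$. For a complex subspace, we complexify $\mathcal H$, and transposes involve no conjugation. If $\mathcal D$ detects $\mathcal H$, then the map $v$ is surjective on $\mathcal D$, because every square $(g^\top v)^2$ belongs to $\mathcal H$.

**Lemma 2.** *Suppose that some subspace of $\mathbb C^{n+m}$ of dimension $p+m$ detects $\mathcal H$. Then $\hat{\mathcal S}=\mathcal S(\Sigma)$ for almost every choice of $p$ controller transitions and $m$ probes.*

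*Proof.* Write $\xi_i=(x_i,v_i)$, where $v_i=0$ for $i\le p$. The given subspace has a basis of this form. Thus some maximal minor of the map $H\mapsto(H(\xi_i,\xi_j))_{i,j}$ on $\mathcal H$ is a nonzero polynomial in the data. The map is therefore injective for almost all real data.

For such data, the $m$ vectors $v_j$ with $j>p$ form a basis. Let $(P,Q,R)\in\hat{\mathcal S}$, and choose $S$ such that $v_i^\top Sv_j=h_{P,Q,R}(\xi_i,\xi_j)$ for $i,j>p$. By (2), the form $h_{P,Q,R}-v^\top Sv$ vanishes on every pair of data vectors. It is therefore zero, and Lemma 1 gives (1). ∎

Below, *generic* means outside a proper algebraic subset. The next lemma is proved in the supplementary material.

**Lemma 3.** *Let $(A_K,B)$ be controllable with $k$ inputs, and let $A_K$ be Schur stable. Let $\mathcal G$ be any space of $k\times n$ matrices of dimension at most $d-1$. If (3) or (4) holds, then a generic $(n+1)$-dimensional subspace of $\mathbb C^{n+k}$ detects $\pi^{-1}(\mathcal G)$.*

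*Proof of Theorem 1.* Let the rows of $Y$ be a basis of a left eigenspace of $A_K$. By controllability, $YB$ has full row rank, and it has at most $k$ rows. After a generic change of basis for $v$, its first $k$ columns have full row rank for every eigenvalue. By the Hautus test, the system is then controllable from the first $k$ inputs.

Split $v=(v^1,v^2)$ and the rows of $G$ into $G^1,G^2$ accordingly. Put $p=n+1-k$. Each of (3) and (4) implies $p\ge d-1$.

Take a generic $(n+1)$-dimensional subspace $\mathcal D_1$ of $\{v^2=0\}$. Then $v^1$ is surjective on $\mathcal D_1$, and $\mathcal E=\{x:(x,0)\in\mathcal D_1\}$ is a generic $p$-dimensional subspace of $\mathbb C^n$. No nonzero $G\in\mathcal G$ vanishes on $\mathcal E$. Indeed, each generic condition $Gx=0$ lowers the dimension of a nonzero space of matrices, and $\dim\mathcal G\le p$.

Let $\mathcal D=\mathcal D_1\oplus\{x=0,\ v^1=0\}$, which has dimension $p+m$. Suppose that $H\in\mathcal H$, written as in (5), vanishes on $\mathcal D$. Lemma 3, applied to the restriction to $v^2=0$, gives $P=0$ and $G^1=0$. Pairing $(x,0)$, for $x\in\mathcal E$, with the second summand of $\mathcal D$ gives $G^2x=0$. Thus $G$ vanishes on $\mathcal E$, so $G=0$. Since $v$ is surjective on $\mathcal D$, also $S=0$. Hence $\mathcal D$ detects $\mathcal H$, and Lemma 2 completes the proof. ∎

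## IV. LOWER BOUNDS FROM EXAMPLES

### A. A Test for Insufficient Data

Let $\mathcal D$ now denote the real span of the data vectors $(x_i,v_i)$. The following lemma turns an undetected form into a second admissible system, using the standard device of extending an isometry.

**Lemma 4.** *Let $\Sigma$ be admissible with $A$ invertible.*

*(a) If some $H\in\mathcal H\setminus\mathcal V$ vanishes on $\mathcal D$, the data are not sufficient. If also $\pi(H)\ne0$, they are consistent with an admissible system that is optimal for weights in $\mathcal L$ not proportional to $(Q_0,R_0)$.*

*(b) Suppose that, for some $\kappa\ne0$, the space $\mathcal G$ contains $g\kappa^\top$ for every $g\in\mathbb R^m$. Then sufficient data contain at least $m$ probes, and their span detects $\mathcal H$.*

*Proof.* (a) Write $H=h_{\dot P,\dot Q,\dot R}-v^\top\dot Sv$ with $(\dot Q,\dot R)\in\mathcal L$. Put $S_0=R_0+B^\top P_0B$ and

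$$(P_t,Q_t,R_t,S_t)=(P_0,Q_0,R_0,S_0)+t(\dot P,\dot Q,\dot R,\dot S).$$

Since $A=A_K+BK$ is invertible, $P_0-Q_0=A_K^\top P_0A_K+K^\top R_0K$ is positive definite. Thus $P_t,Q_t,R_t,S_t$, and $P_t-Q_t$ are positive definite for small $t$. Define invertible maps on $\mathbb R^{n+m}$ by

$$\Lambda_t\xi=(P_t^{1/2}y,\ R_t^{1/2}u),\qquad \Gamma_t\xi=((P_t-Q_t)^{1/2}x,\ S_t^{1/2}v).$$

They satisfy $\|\Lambda_t\xi\|^2-\|\Gamma_t\xi\|^2=tH(\xi)$.

Fix a basis of $\mathbb R^{n+m}$ that begins with a basis of $\mathcal D$. Apply the Gram–Schmidt process to its images under $\Lambda_t$ and $\Gamma_t$. Let $O_t$ be the orthogonal matrix taking the first resulting basis to the second. Then $O_t$ is continuous in $t$, $O_t\Lambda_t=\Gamma_t$ on $\mathcal D$, and $O_0\Lambda_0=\Gamma_0$ everywhere.

Consider the equation

$$O_t(P_t^{1/2}y',\ R_t^{1/2}u)=((P_t-Q_t)^{1/2}x,\ S_t^{1/2}v').\tag{7}$$

Its solutions $(x,u,y',v')$ form a space of dimension $n+m$. At $t=0$, this space contains the graph $(y',v')=(y,v)$ and hence equals it. So, for small $t$, (7) has a unique solution

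$$y'=A_tx+B_tu,\qquad v'=M_t(u+K_tx),$$

where $(A_t,B_t,K_t,M_t)\to(A,B,K,I)$ as $t\to0$.

On the data, uniqueness gives $(y',v')=(y,v)$. Thus $\Sigma_t=(A_t,B_t,K_t)$ reproduces all transitions and all controller inputs. It is controllable for small $t$. Equating squared norms in (7) and applying Lemma 1 shows that $(P_t,Q_t,R_t)$ solves its ARE. Hence $\Sigma_t$ is admissible.

For the original system, $h_{P_t,Q_t,R_t}=v^\top S_tv+tH\notin\mathcal V$ when $t\ne0$. The data are therefore not sufficient. The last claim follows from $G(Q_t,R_t)=t\pi(H)$ and $G(Q_0,R_0)=0$.

(b) If $g^\top v$ vanishes on $\mathcal D$ for some $g\ne0$, part (a) applies to $(g^\top v)(\kappa^\top x)$. For sufficient data, $v$ is therefore surjective on $\mathcal D$, which requires $m$ probes. No nonzero form in $\mathcal V$ then vanishes on $\mathcal D$, and (a) excludes the rest of $\mathcal H$. ∎

In all three examples, $A$ is invertible and $(Q_0,R_0)=(I,I)$. Then $K=B^\top P_0A_K$ and $A=(I+BB^\top P_0)A_K$, so $A_K$ is invertible.

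To construct a prior, we choose a subspace $\mathcal G$ of the range of $(Q,R)\mapsto G(Q,R)$. We let $\mathcal L$ be spanned by $(I,I)$ and preimages of a basis of $\mathcal G$. Then $\dim\mathcal L=\dim\mathcal G+1$. By Lemma 1, the ARE has a unique solution up to scale in every example.

### B. Example 1

This example has $m$ actuators acting in the same direction. Let

$$B=b\beta^\top,\qquad\beta=m^{-1/2}(1,\dots,1)^\top,\tag{8}$$

where $(A,b)$ is controllable. Then $K=\beta\kappa^\top$ with $\kappa^\top=b^\top P_0A_K\ne0$, and

$$G(Q,R)=\beta\,b^\top P_cA_K-R\beta\kappa^\top.$$

For fixed $R$, the matrix $P_c$ ranges over all symmetric matrices as $Q$ does. The range of $G$ is therefore

$$\mathcal G_{\max}=\{\beta f^\top+g\kappa^\top:f\in\mathbb R^n,\ g\in\mathbb R^m\},$$

which has dimension $n+m-1$.

**Theorem 2.** *Use (8) with $b=(1,\dots,1)^\top$ and a diagonal $A$ with distinct entries in $(0,1)$. For each $m<d\le n+m$, there is a prior of dimension $d$ such that every sufficient data set contains at least $m$ probes and has a span whose codimension $s$ satisfies*

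$$s\le m-1,\qquad s(s+5)\le2(n+m-d).\tag{9}$$

*For $d=n+m$, this prior can be taken to consist of all diagonal pairs. Then $N^*=n+m$, and fewer transitions do not even determine the weights up to scale.*

*Proof.* Choose a space $\mathcal F\subseteq\mathbb R^n$ of dimension $d-m$ containing $\kappa$, and put

$$\mathcal G=\{\beta f^\top+g\kappa^\top:f\in\mathcal F,\ g\in\mathbb R^m\}.$$

This space has dimension $d-1$. By Lemma 4(b), sufficient data contain $m$ probes, and $\mathcal D$ detects $\mathcal H$.

The linear forms $f^\top x+g^\top v$ that vanish on $\mathcal D$ form a space of dimension $s$. Let $U$ be spanned by $\beta$ and all the vectors $g$ occurring in them. Write $\dim U=j+1$, so that $j\le\min\{s,m-1\}$. The space

$$\Omega=\{f^\top x+g^\top v:f\in\mathbb R^n,\ g\in U\}$$

restricts to a space of dimension $n+1+j-s$ on $\mathcal D$.

The following independent subspaces of $\mathcal H$ consist of sums of products of elements of $\Omega$:

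- $\mathcal T$, because $y$ depends only on $x$ and $\beta^\top v$;
- the span of $(g^\top v)(g'^\top v)$ for $g,g'\in U$;
- the forms $v^\top(\beta f^\top+g\kappa^\top)x$ with $f\in\mathcal F$ and $g\in U$.

Restriction to $\mathcal D$ is injective on their sum. Comparing dimensions gives

$$\binom{n+1}2+\binom{j+2}2+(d-m+j)\le\binom{n+2+j-s}2.$$

This is impossible for $j<s$. Hence $j=s$, and (9) follows.

Now consider diagonal weights. If $Q$ is diagonal and $G(Q,0)=0$, then $P_cb=0$. Equation (6) becomes $P_c-A^\top P_cA=Q$, so $P_c$ is diagonal. Together with $P_cb=0$, this gives $P_c=0$ and $Q=0$. Thus diagonal matrices $Q$ produce every $\beta f^\top$. Since $R\beta$ is arbitrary for diagonal $R$, the diagonal prior has $\mathcal G=\mathcal G_{\max}$.

With fewer than $n+m$ transitions, some nonzero $\ell=f^\top x+g^\top v$ vanishes on $\mathcal D$. Take $H=(\beta^\top v)\ell$ if $f\ne0$, and $H=(\kappa^\top x)\ell$ otherwise. Then $H\in\mathcal H$ and $\pi(H)\ne0$, so Lemma 4(a) gives the last claim. ∎

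### C. Example 2

For a lossless system, a much smaller prior can already be useless.

**Theorem 3.** *For all $n,m\ge1$, there are a prior of dimension at most $m+\lceil n/2\rceil$ and an admissible system with $N^*=n+m$.*

*Proof.* Let $A$ be block diagonal and orthogonal, with distinct eigenvalues. Use a block $1$, a block $-1$ if $n$ is even, and planar rotations for the rest. There are $\lfloor n/2\rfloor+1$ blocks. Choose $b$ with $(A,b)$ controllable, and use (8).

Put $w=\beta^\top u=\beta^\top v-\kappa^\top x$. Let $\mathcal J$ be the $(n+m)$-dimensional space of products $w\ell$, where $\ell$ is any linear form.

If $H$ depends only on $x$ and $\beta^\top v$, so does $H-T_P$ in (5). Hence $\pi(H)$ has the form $\beta f^\top$. Also, $\pi(w\,g^\top v)=-g\kappa^\top/2$. Therefore $\pi(\mathcal J)\subseteq\mathcal G_{\max}$.

The orthogonal projector $P$ onto any block satisfies $A^\top PA=P$. Since $y=Ax+bw$,

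$$T_P=w\,(2b^\top PAx+b^\top Pb\,w)\in\mathcal J\cap\ker\pi.$$

These forms are independent, so $\dim\pi(\mathcal J)\le m+\lceil n/2\rceil-1$.

Take $\mathcal G=\pi(\mathcal J)$, so that $\mathcal J\subseteq\mathcal H$. If a nonzero $\ell$ vanishes on $\mathcal D$, so does $w\ell$. This product is not in $\mathcal V$, because $w$ depends on $x$. By Lemma 4(a), sufficient data must span $\mathbb R^{n+m}$. ∎

### D. Example 3

Similar obstructions occur without redundant actuators.

**Theorem 4.** *For $2\le m\le n$, there is a system with $\operatorname{rank}B=m$ that is admissible for each of the following priors.*

*(a) For each $m<d\le mn+1$, there is a prior of dimension $d$ for which sufficient data contain at least $m$ probes and satisfy*

$$N(N+1)\ge n(n+1)+m(m+1)+2(d-1).$$

*(b) There is a prior of dimension at most $(n+3m)/2$ with $N^*=n+m$.*

*Proof.* Put $\nu=n-m+1$, and let $(A_1,b)$ be the pair of order $\nu$ from Theorem 3. Take

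$$A=\operatorname{diag}(A_1,I_{m-1}),\qquad B=\operatorname{diag}(b,\gamma_2,\dots,\gamma_m).$$

This is a direct sum of single-input systems, so $M=B^\top P_0B$ is diagonal. For $j\ge2$, the scalar ARE gives $\gamma_j^2=M_{jj}^2/(1+M_{jj})$. We can thus choose $\gamma_j>0$ so that the diagonal entries of $M$ are distinct.

The map $G(Q,R)=(B^\top P_c-RB^\top P_0)A_K$ is then surjective. Indeed, given $X\in\mathbb R^{m\times n}$, choose the off-diagonal entries of a symmetric $R$ so that $XB+RM$ is symmetric. Since $B$ has full column rank, $B^\top P_c=X+RB^\top P_0$ has a symmetric solution $P_c$. Equation (6) then defines $Q$.

For (a), choose $\mathcal G$ of dimension $d-1$ containing every $g\kappa^\top$ for one fixed $\kappa\ne0$. By Lemma 4(b), there are at least $m$ probes and $\dim\mathcal H\le N(N+1)/2$. This is the stated inequality.

For (b), repeat the proof of Theorem 3 with $w$ equal to the first component of $u$. It depends on $x$ because the first row of $K$ is nonzero. The blocks of $A_1$ give $\lfloor\nu/2\rfloor+1$ independent elements of $\mathcal J\cap\mathcal T$. The resulting prior has dimension at most $n+m-\lfloor\nu/2\rfloor\le(n+3m)/2$. ∎

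### E. Comparison of the Bounds

**Corollary 1.** *Let $d>m$.*

*(a) If $d\ge m+\lceil n/2\rceil$, then $W=n+m$. If $m(m+1)\le n/2$ and $d\le n/2-16m$, then $W=n+1$.*

*(b) Let $d\le(1/2-\varepsilon)n$ with $\varepsilon>0$, and put $\theta=\sqrt{2(n-d)}$. Then $W=n+1$ if $m\le\theta-4/\varepsilon-1/2$, and $W>n+1$ if $m\ge\theta+1$. Moreover,*

$$\min\{m-1,\ \theta-4/\varepsilon-3\}\le n+m-W_c\le\min\{m-1,\ \sqrt{\theta^2+2m}\}.\tag{10}$$

*(c) For some prior of dimension at most $d$ and some admissible system, sufficient data with $N'\ge n$ require $N\ge n+m$.*

*Proof.* Theorem 2 gives (c) and $W\ge n+1$. The first claim of (a) is Theorem 3. For the second, the three terms on the left of (4), with $k=m$, are at most $n/2$, $n/4$, and $n/4$.

In (b), $8n/(n-2d)\le4/\varepsilon$. Completing the square shows that (4) holds whenever $1\le k\le\theta-4/\varepsilon-1/2$. Theorem 1, with the largest such $k\le m$, gives the claim $W=n+1$ and the left inequality of (10). If there is no such $k$, that inequality is trivial.

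In Example 1, $A_K$ is cyclic because $(A_K,b)$ is controllable. Thus (9) gives the right inequality of (10). Finally, $N\le n+1$ forces $s=m-1$ in (9), and hence $m(m+1)\le\theta^2+4$. This fails for $m\ge\theta+1$. ∎

For fixed $\varepsilon$, the two sides of (10) differ by $O(1+m/\sqrt n)$. They agree up to an additive constant when $m=O(\sqrt n)$, and asymptotically when $m=o(n)$.

For instance, take $n=100$ and $m=5$. By (3), 96 controller transitions and 5 probes suffice for every admissible system if $d\le36$. With 100 controller transitions, a prior with 6 parameters can require 105 transitions. A prior with at most 55 parameters can require 105 however they are chosen.

## V. CONCLUSIONS

In this paper, we bounded the saving that prior information can guarantee in the estimation of the ARE. Diagonal weights guarantee no saving. General priors guarantee none once they have $m+\lceil n/2\rceil$ parameters.

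For $m<d\le(1/2-\varepsilon)n$ and $m=o(n)$, the optimal guaranteed saving over systems with cyclic closed-loop matrices is asymptotic to $\min\{m-1,\sqrt{2(n-d)}\}$. The equation of Sugiura et al. attains this rate with fewer than $n$ controller transitions. The guarantees with $n+1$ transitions need no cyclicity.

When $m$ is much larger than $\sqrt n$, our upper bound excludes eigenvalues of large geometric multiplicity, and our matching example has $\operatorname{rank}B=1$. We have not determined whether these restrictions can be removed, and we have not treated noise or sequential data.

## SUPPLEMENTARY MATERIAL

We prove Lemma 3. All spaces are complex, and $\mathcal H=\pi^{-1}(\mathcal G)$.

**Step 1: The Popov function.** For $z$ outside the spectrum of $A_K$ and $a\in\mathbb C^k$, define the *mode*

$$e(z,a)=((zI-A_K)^{-1}Ba,\ a).$$

It satisfies $y=zx$. Hence $T_P$ vanishes on a pair of modes with reciprocal frequencies. For $H$ as in (5), we obtain

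$$H(e(1/z,a'),e(z,a))=a'^\top\Pi_H(z)a,\tag{11}$$

where

$$\Pi_H(z)=S+\Phi(z)+\Phi(1/z)^\top,\qquad\Phi(z)=G(zI-A_K)^{-1}B.$$

The Laurent coefficients of $\Pi_H$ on the unit circle include $S$ and all $GA_K^jB$ with $j\ge0$. By controllability, $\Pi_H$ determines $(S,G)$. The space $\mathcal P=\{\Pi_H:H\in\mathcal H\}$ therefore satisfies

$$1\le\dim\mathcal P\le d-1+k(k+1)/2.\tag{12}$$

If $\Pi_H=0$, then $H\in\mathcal T$. No nonzero element of $\mathcal T$ vanishes on a subspace containing $\{v=0\}$. Injectivity is an open condition, so none vanishes on a generic $(n+1)$-dimensional subspace. It remains to treat $\Pi_H\ne0$.

**Step 2: Two parametrizations.** Heymann's lemma [12] states that, for a controllable pair $(A_K,B)$, there are a matrix $F$ and a vector $g$ such that $(A',b')=(A_K+BF,Bg)$ is controllable. This then holds for generic $(F,g)$. Thus a generic $(n+1)$-dimensional subspace has the form

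$$\mathcal D=\{(x,Fx+gw):x\in\mathbb C^n,\ w\in\mathbb C\}$$

with $(A',b')$ controllable. Put

$$x(z)=\operatorname{adj}(zI-A')b',\qquad v(z)=Fx(z)+g\det(zI-A').$$

Then $(x(z),v(z))=e(z,v(z))$ is a polynomial curve of degree $n$ in $\mathcal D$. The $n$ coefficients of $x(z)$ are independent by controllability, and the coefficient of $z^n$ in the curve is $(0,g)$. So the coefficients of the curve form a basis of $\mathcal D$, as do its values at any $n+1$ distinct points.

Consequently, each of the following irreducible families contains a dense set of $(n+1)$-dimensional subspaces.

- **Family I.** Put $t=\lfloor(n+1)/2\rfloor$. Take the span of the modes $e(z_i,a_i)$ and $e(1/z_i,a_i')$ for $i\le t$, together with a mode $e(1,a_0)$ if $n$ is even.
- **Family II.** Take the span of the coefficients of $e(z,v(z))$, where $v$ ranges over

$$\mathcal W=\Big\{\sum_{j=0}^nv_jz^j:\ \sum_{j=0}^nA_K^jBv_j=0\Big\}.$$

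The constraint in $\mathcal W$ says exactly that $e(z,v(z))$ is a polynomial. It has codimension at most $n$.

We split the nonzero functions in $\mathcal P$ into two classes according to rank. For each class, the subspaces on which some form of that class vanishes constitute a constructible set, by Chevalley's theorem. If a generic member of either family avoids this set, then so does a generic subspace. We may therefore use a different family for each class.

**Step 3: Functions of low rank.** Let $\mathcal C\subseteq\mathcal P$ be a closed algebraic cone of dimension at most $t$. For any fixed nonzero $\Pi$, a generic triple $(z,a,a')$ satisfies $a'^\top\Pi(z)a\ne0$. Thus a generic equation of this type lowers the dimension of every positive-dimensional component of a cone.

After $t$ such equations, only $0\in\mathcal C$ remains. Having only this solution is an open condition on the triples, since the projectivized cone is projective. By (11), no form with $\Pi_H\in\mathcal C\setminus\{0\}$ vanishes on a generic member of Family I.

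Under (3), inequality (12) allows $\mathcal C=\mathcal P$, and the proof is complete. From now on, assume (4), and put

$$r=\Big\lfloor\frac{n-2d}{2k}\Big\rfloor.$$

Let $\mathcal C$ consist of the functions of rank at most $r$ over $\mathbb C(z)$. Each is determined by $G$ and $\Pi(1)$. The matrix $\Pi(1)$ is symmetric of rank at most $r$, so it equals $EE^\top$ for some $k\times r$ matrix $E$. Hence

$$\dim\mathcal C\le d-1+rk\le t,$$

and the preceding argument excludes this class.

**Step 4: Functions of high rank.** Put

$$\alpha=\Big\lceil\frac{2n}{r+1}\Big\rceil,\qquad\tau=n+2-2\alpha.$$

By (4) and (12),

$$n\ge\tau>n-\frac{4n}{r+1}>n-\frac{8nk}{n-2d}\ge\dim\mathcal P.\tag{13}$$

Fix $\Pi\in\mathcal P$ of rank $q\ge r+1$ over $\mathbb C(z)$. We claim that

$$Z_\Pi=\{v\in\mathcal W:\ v(1/z)^\top\Pi(z)v(z)\equiv0\}$$

has codimension at least $\tau$ in $\mathcal W$.

Choose a constant $k\times q$ matrix $E$ such that $\det(E^\top\Pi(z)E)\not\equiv0$. To do so, take a point where $\Pi$ has rank $q$, and let the range of $E$ be complementary to both its left and right kernels. Choose $n+1-\alpha=\tau+\alpha-1$ points $z_i$ at which $\Pi$ is finite and this determinant is nonzero, with all the numbers $z_i^{\pm1}$ distinct.

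For a polynomial $c$ of degree less than $\tau$, define the quadratic form

$$\Psi_c(v)=\sum_i c(z_i)\,v(1/z_i)^\top\Pi(z_i)v(z_i).$$

Every $\Psi_c$ vanishes on $Z_\Pi$. For $c\ne0$, the number $\sigma$ of nonzero coefficients $c(z_i)$ satisfies $\alpha\le\sigma\le n+1-\alpha$.

To bound the rank of $\Psi_c$, substitute $v=E\omega$, where $\omega$ is any polynomial in $\mathbb C[z]^q$ of degree at most $n$. As a form in the $2\sigma$ relevant values $\omega(z_i^{\pm1})$, it is nondegenerate of rank $2\sigma q$.

If $2\sigma\le n+1$, these values are arbitrary by interpolation, so the rank is $2\sigma q$. Otherwise, they range over a subspace of codimension $(2\sigma-n-1)q$. Restriction to a subspace of codimension $j$ lowers the rank of a quadratic form by at most $2j$. The rank in this case is therefore at least $2(n+1-\sigma)q$.

In both cases, $\Psi_c$ has rank at least $2\alpha q\ge4n$ on the space of all polynomials $v$ of degree at most $n$. Its restriction to $\mathcal W$ thus has rank at least $2n\ge2\tau$.

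Consider the common zero set in $\mathcal W$ of the $\tau$ forms $\Psi_1,\Psi_z,\dots,\Psi_{z^{\tau-1}}$. Where their differentials are independent, it is smooth of codimension $\tau$. Every other point lies in the kernel of $\Psi_c|_{\mathcal W}$ for some $c\ne0$. These kernels have codimension at least $2\tau$ and form a family with $\tau-1$ parameters. Their union has codimension at least $\tau+1$. This proves the claim.

Finally, consider the pairs $([\Pi],v)$, where $\Pi$ has rank greater than $r$ and is taken up to scale, and $v\in Z_\Pi$. By the claim and (13), they form a constructible set of dimension at most

$$(\dim\mathcal P-1)+(\dim\mathcal W-\tau)<\dim\mathcal W.$$

A generic $v\in\mathcal W$ therefore lies in no such $Z_\Pi$. By (11), no form of the high-rank class vanishes on a generic member of Family II. Together with Steps 1–3, this proves Lemma 3. ∎
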